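# One Randomized List Update Rule for Every Memory Size and Access Cost

Claude

*Autonomous unpublished manuscript*

*ABSTRACT: The first $k$ positions of a self-organizing list can be regarded as a fast memory of size $k$, where an item may be accessed without being loaded. For each $0<\varepsilon\le 1/2$ we give one randomized on-line list rule that works for all $k$ at once. Consider any sequence of accesses to a fixed set of items, chosen in advance. The rule's expected number of misses and loads at size $k$ is at most $1+\varepsilon$ times the misses of any off-line algorithm with memory size $\lceil(1-\varepsilon)k\rceil$, plus $c$ times that algorithm's loads, plus a start-up term $ck$. Here $c$ is polynomial in $1/\varepsilon$ and independent of $k$ and of the length of the list. A variant moves only the accessed item, and only forward. We deduce a corresponding bound for every nondecreasing access cost, which the rule need not know. For concave costs and for fixed powers of the position, the difference in memory size is unnecessary and the factor on access cost is $1+O(\varepsilon)$.*

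## 1. INTRODUCTION

This article asks how closely a single on-line rule can match the search cost of the best changing arrangement of a list. Sleator and Tarjan [21] showed that move-to-front is within a factor of two of any algorithm when the cost of an access is concave in the position accessed. They also showed that the same rule, read as the paging rule LRU, is within a constant factor of any algorithm whose fast memory is smaller by a fixed fraction. Move-to-front achieves this without knowing the cost function or the memory size. The constant factors, however, are lost even against an algorithm that never moves anything. With ten percent more memory, LRU can miss about ten times as often as a fixed set of pages. Frequency count has the opposite character: it is asymptotically optimum for independent accesses from a fixed distribution, but can be very poor when the distribution changes.

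We show that one randomized rule can have nearly the precision of frequency count together with the generality of move-to-front. To say this exactly we keep two accounts for the competing algorithm, one for accesses and one for rearrangements. Our rule pays a factor of $1+\varepsilon$ on the first and a factor depending only on $\varepsilon$ on the second. It does so at every memory size simultaneously, provided the competitor's memory is smaller by a fraction $\varepsilon$. Throughout, the set of items is fixed, the access sequence does not depend on the rule's random choices, and the bounds include a start-up term independent of the sequence.

Section 2 describes the rule, proves the bound, and shows that both randomization and the difference in memory size are needed. Section 3 converts the rule into one that only moves the accessed item forward. Section 4 treats general access costs. Section 5 discusses what remains open.

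## 2. SELF-ORGANIZING LISTS AND PAGING

A *list algorithm* keeps $n$ items in a linear list and serves a sequence of $m$ accesses. Between accesses it may exchange adjacent items. An exchange that advances the item just accessed is called *free*, and any other is called *paid*. We shall count both kinds.

Let $1\le k<n$. An access is a *miss at size $k$* if the item is not in the first $k$ positions, and a *hit* otherwise. An exchange between positions $k$ and $k+1$ is a *load at size $k$*. For a list algorithm $B$ and a given sequence, we write $M_B(k)$ and $L_B(k)$ for the numbers of misses and loads.

A *paging algorithm of size $h$* holds a set of $h$ items, initially arbitrary. Between accesses it may replace one item by another any number of times, each replacement being a load. An access to an item it does not hold is a miss, and a miss does not force a load. We write $M_A$ and $L_A$ for the misses and loads of a paging algorithm $A$, which may know the whole sequence in advance. The first $h$ positions of any list algorithm form such an algorithm. Thus a list rule is a nested family of paging rules, as are the stack algorithms of Mattson et al. [16].

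Earlier results are of three kinds. The first kind bounds total cost by a constant times the off-line optimum. For linear access cost, randomization lowers the factor of two to 1.6 [3] but cannot lower it below 1.5 [22]. When misses force loads, LRU with size $k$ has ratio $k/(k-h+1)$ against size $h$ [21]. Aggarwal et al. [1] and Chrobak and Noga [10] extended the study of move-to-front to memories with many levels.

The second kind obtains a factor near one against a fixed arrangement. Bentley and McGeoch [5] had proved a factor of two for move-to-front and frequency count. Blum, Chawla, and Kalai [9] obtained $1+\varepsilon$ for linear cost, and combined this with a constant ratio against the off-line optimum. Kalai and Vempala [14] showed that against a fixed arrangement it suffices to sort by randomly perturbed counts; see also [2], and [6] for paging. For independent accesses and linear cost, Coester [11] proved that transpose is within an additive constant of optimum, and Mizgerd [17] showed that it gets there in polynomial time.

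The third kind allows the competitor to move and keeps its two accounts separate. Blum and Burch [7] did this for general task systems, with coefficients that grow with the number of states. Blum, Burch, and Kalai [8] and Bansal, Buchbinder, and Naor [4] did it for paging at one size fixed in advance. Running such an algorithm for each size does not give a list, because the resulting memories need not be nested. We know of no earlier rule with a factor near one on misses, and a factor independent of $k$ and $n$ on loads, at all sizes together.

Our rule has two parameters, a real number $0<\delta\le 1/10$ and an integer $d\ge 2/\delta^2$. From them we define

$$
\ell=\left\lceil\frac{\ln(4/\delta)}{\ln(1+\delta)}\right\rceil,\qquad a=8d\ell,\qquad p=\frac{\delta}{a},\qquad b=1+\frac1p,\qquad \lambda=\frac{\delta^2d}{2}.
$$

Thus $1\le\lambda\le d$ and $b=O(d\,\delta^{-2}\log(1/\delta))$. For $1\le j<n$, let $j^+=\min\{n,\ j+\lfloor\delta j\rfloor+1\}$.

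*Aged frequency count (AF).* Give each item $x$ a *count* $u(x)$, initially zero, and a permanent *bonus* drawn independently and uniformly from the real interval $[0,d)$. The *score* $w(x)$ is the count plus the bonus. Keep the list in decreasing order by score. Let $u_1\ge\dots\ge u_n$ denote the current counts in sorted order. After an access to $x$, perform the following steps.

1. *Increment.* Add 1 to $u(x)$.
2. *Jump.* With probability $p$, set $u(x)$ to $u_1+d$. This moves $x$ to the front.
3. *Age.* While some $j$ has $u_j-u_{j^+}>5d$, take the least such $j$ and subtract 1 from every count greater than $u_{j^+}+4d$.

Each round of aging lowers $u_1$ and leaves all counts nonnegative, so Step 3 terminates. With probability one the scores are distinct. The counts depend on the accesses and on the coins of Step 2, but not on the bonuses.

The bonuses are the perturbations of [14]. The jump is random move-to-front [19], and it plays the part of the sharing step of Herbster and Warmuth [13]. Aging of counts is an old practical device [20]. What matters here is where we age: only across a wide range of counts that contains few items relative to its depth in the list. Such a round leaves all memory sizes alone except those near $j$, and there it disturbs few enough items that the extra memory can pay for them.

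THEOREM 1.
*Let $1\le k<n$. For any access sequence and any paging algorithm $A$ of size $h\le k-4\lfloor\delta k\rfloor$,*

$$
(1-2\delta)\,\mathrm E\,M_{\rm AF}(k)+\lambda\,\mathrm E\,L_{\rm AF}(k)\ \le\ (1+2\delta)M_A+2b\,(L_A+k).
$$

PROOF.
All hits, misses, and loads of AF in this proof are at size $k$. Let $e=\lfloor\delta k\rfloor$, so that

$$
k-h\ge 4e\qquad\text{and}\qquad \delta^2h\le\delta(e+1). \tag{1}
$$

Let $S$ be the set currently held by $A$. Let $\tau$ be the $(k+1)$st largest score. For every $i$, the $i$th largest score lies in $[u_i,u_i+d)$.

Write $\langle z\rangle_r=\min\{\max\{z,0\},r\}$, and for real $t$ define

$$
P(t)=\sum_{y\notin S}\langle w(y)-t\rangle_a+\sum_{y\in S}\langle t-w(y)\rangle_b+\delta^2\sum_{y\in S}\langle t+3d-w(y)\rangle_{6d}+2et .
$$

Our potential is $\Phi=P(\tau)$, which is nonnegative. The threshold $\tau$ acts as a price for memory, as in Young's dual analysis of paging [23]. The first two sums measure the disagreement between AF and $A$. The third pays for loads caused by incrementing items of $S$, and the last term pays for aging.

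We need two facts about the potential.

*Fact 1. At every moment, at most $e$ items have score at least $\tau+a$. During Steps 1 and 2 this holds even for the value that $\tau$ had before the access.*

Let $e'=\max\{e,1\}$. Then $k+1\le 2k<4e'/\delta$. Since $j^+\ge\min\{n,(1+\delta)j\}$, at most $\ell$ applications of $j\mapsto j^+$ lead from $e'$ to an index at least $k+1$. Before an access no aging is possible, so $u_{e'}-u_{k+1}\le5d\ell$.

Steps 1 and 2 raise only one count, and raise it to at most $d+1$ above the old maximum. Hence the new $(e+1)$st largest count is at most the old $u_{e'}$ plus $d+1$. In terms of the old $u_{k+1}$ and $\tau$, all but $e$ scores are therefore less than

$$
u_{k+1}+5d\ell+2d+1\le\tau+a .
$$

In particular, $u_{e+1}-u_{k+1}\le 5d\ell+d+1$ at the end of Step 2. A round of aging lowers an initial segment of the sorted counts and preserves their weak order, so it cannot increase this difference. The same is true if the subtraction is carried out continuously. This proves Fact 1.

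*Fact 2. Suppose Step 1 or Step 2 raises the threshold from $\tau$ to $\tau'$. Then, with the new scores,*

$$
P(\tau')\le P(\tau)-(1-\delta)(\tau'-\tau).
$$

For $\tau<t<\tau'$, at least $k+1$ scores exceed $t$. Suppose $q$ of these belong to items of $S$. By Fact 1, at least $k+1-q-e$ terms of the first sum have slope $-1$ at $t$. At most $h-q$ terms of the second sum have slope $1$. Thus by (1), wherever the slope of $P$ exists it is at most

$$
-(k+1-q-e)+(h-q)+\delta^2h+2e\ \le\ -(1-\delta)(e+1).
$$

This proves Fact 2.

We now charge AF $1-\delta$ for each miss and $\lambda$ for each load, leaving the loads of Step 2 until the end. The amortized cost of an event is its charge plus the increase in $\Phi$. We analyze each of Steps 1 and 2 in two stages. First the score of $x$ rises with the threshold held fixed. Then the threshold rises to its new value. By Fact 2 the second stage never increases the potential.

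*The access and the increment.* Call the access *remote* if $x\in S$ and $\tau-w(x)>b$. The third sum cannot increase in the first stage, and for the moment we ignore its decrease. The amortized cost is then bounded as follows.

| Outcome | $x\notin S$ | $x\in S$ |
|---|---|---|
| hit | $1$ | $0$ |
| miss, and the increment causes a load | $1+(\lambda+1)$ | $\lambda+1$ |
| miss, and the increment causes no load | $1$ | $0$, or $1$ if remote |

The first two rows hold because the first stage adds at most 1 to the potential if $x\notin S$, and at most 0 if $x\in S$. In the last row, $w(x)\le\tau$ and the threshold rises by exactly $z=\max\{w(x)+1-\tau,0\}\le1$. If $x\notin S$, the first stage adds $z$, and the amortized cost is at most

$$
(1-\delta)+z-(1-\delta)z\le1 .
$$

If $x\in S$ and the access is not remote, the first stage subtracts $1-z$, and the amortized cost is at most

$$
(1-\delta)-(1-z)-(1-\delta)z\le0 .
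$$

For a remote access the potential does not increase, which gives the bound 1.

It remains to pay for the extra $\lambda+1$ in the second row. Condition on all earlier coins, which fixes the counts and leaves the bonuses independent and uniform. Let $v$ be the $k$th largest score among the items other than $x$. The increment causes a load exactly when $v-1<w(x)<v$. Since $v$ does not depend on the bonus of $x$, this has probability at most $1/d$. The expected extra cost is thus at most $(\lambda+1)/d\le\delta^2$.

Suppose that $x\in S$ and that this probability is positive. Then $u(x)$ is within $d$ of the $k$th largest count among the other items. Hence $|w(x)-v|<2d$ for every choice of bonuses. On a hit we have $\tau=v$, and on a miss we have $w(x)\le\tau<v$. In both cases $|w(x)-\tau|<2d$. The first stage therefore lowers $\langle\tau+3d-w(x)\rangle_{6d}$ by exactly 1, whatever the bonuses are. This releases $\delta^2$ of potential and cancels the expected extra cost.

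Consequently the expected amortized cost of the access and increment is at most $1+\delta^2$ if $x\notin S$. If $x\in S$, it is at most the probability that the access is remote.

*The jump.* If $x\notin S$, a jump adds at most $a$ to the potential, so the expected increase is at most $pa=\delta$. If $x\in S$, a jump does not increase the potential. After a remote access and its increment, the term of $x$ in the second sum is at least $b-1$, and a jump reduces it to zero. The expected decrease is then at least $p(b-1)=1$, which pays for the remote access.

Thus the access and Steps 1 and 2 together have expected amortized cost at most $1+2\delta$ when $A$ misses, and at most zero when $A$ hits.

*A round of aging.* Condition on the coins. Let $j$ be the index chosen, and let $H$ be the set of items whose counts are lowered. We lower them continuously at unit rate. Throughout the round:

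- the value $u_{j^+}$ is unchanged;
- every score in $H$ is at least $u_{j^+}+4d$;
- every score outside $H$ is less than $u_{j^+}+5d$;
- at least $j$ items of $H$ have scores at least $u_{j^+}+5d$.

In particular, the first $j$ items of the list always belong to $H$. There are three cases.

If $k<j$, the first $k+1$ items are in $H$ and there are no loads. The threshold falls with $H$, so the terms of items in $H$ are constant. The other items approach the threshold from below, so none of their terms increases. Hence $\Phi$ does not increase.

If $k+1\ge j^+$, then $\tau<u_{j^+}+d$, and every item of $H$ stays more than $3d$ above $\tau$. There are no loads and $\tau$ is constant. Items of $H$ contribute nothing to the second and third sums, and their terms in the first sum do not increase. Again $\Phi$ does not increase.

In the remaining case $j\le k<j^+-1$, so $0\le k-j<\lfloor\delta j\rfloor\le e$. Thus $e\ge1$, and at most $e$ of the first $k$ items are outside $H$. We claim that $\Phi$ falls at rate at least $e$, except at finitely many instants.

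While the $(k+1)$st item is in $H$, the threshold falls at unit rate. The only terms that can grow are those in the first sum belonging to items outside $H$ and above $\tau$. There are at most $e$ of these, and $2e\tau$ falls at rate $2e$.

While the $(k+1)$st item is outside $H$, the threshold is constant. At least $k-e$ items of $H$ are above it; suppose $q$ of those above it are in $S$. By Fact 1 and (1), the rate of change of $\Phi$ is at most

$$
-(k-2e-q)+(h-q)+\delta^2h\ \le\ -2e+\delta(e+1)\ \le\ -e .
$$

This proves the claim, so the round releases at least $e$ of potential.

In every exchange of the round, an item outside $H$ overtakes an item of $H$. Such an item has count greater than $u_{j^+}$. At most $j^+-1$ items have such counts, and at least $j$ of them are in $H$. There are therefore at most $e$ candidates for a load, determined by the counts alone. Each moves only forward, and so is loaded at most once. A candidate is loaded only if its score lies between the final and initial values of the $k$th largest score among the other items. This interval has length at most 1 and does not depend on the candidate's bonus. The expected charge is thus at most $\lambda e/d\le e$.

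In all three cases the round has expected amortized cost at most zero.

*The total.* A load by $A$ changes the terms of two items and increases $\Phi$ by at most $a+b+6d\delta^2\le2b$. Initially all scores are in $[0,d)$, so $\Phi\le4kd$. Any given initial list can be sorted by score with at most $k$ loads at each size $k$, by advancing the best item to the first position, the next best to the second, and so on. The initial potential and the charge for these loads total at most $5kd\le2bk$. Hence the expected total charge is at most $(1+2\delta)M_A+2b(L_A+k)$.

Finally, a jump causes at most one load, and only after a miss. The omitted loads therefore have expected charge at most $\lambda p\,\mathrm E\,M_{\rm AF}(k)\le\delta\,\mathrm E\,M_{\rm AF}(k)$. Reducing the coefficient of the misses from $1-\delta$ to $1-2\delta$ covers them. □

The parameters of AF do not involve $k$, so one choice of them serves every size.

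THEOREM 2.
*For each $0<\varepsilon\le1/2$ there are a randomized on-line list rule $R$ and a constant $c=O(\varepsilon^{-4}\log(1/\varepsilon))$ with the following property. For all $1\le k<n$, all access sequences, and all paging algorithms $A$ of size at most $\lceil(1-\varepsilon)k\rceil$,*

$$
\mathrm E\,[M_R(k)+L_R(k)]\ \le\ (1+\varepsilon)M_A+c\,(L_A+k). \tag{2}
$$

PROOF.
Use AF with $\delta=\varepsilon/5$ and $d=\lceil2/\delta^2\rceil$. Since $\lceil(1-\varepsilon)k\rceil=k-\lfloor\varepsilon k\rfloor\le k-4\lfloor\delta k\rfloor$, Theorem 1 applies. Divide its inequality by $1-2\delta$, and use $\lambda\ge1$ and $(1+2\delta)/(1-2\delta)\le1+\varepsilon$. We may take $c=3b$. □

For $k<1/\varepsilon$ the two memories in Theorem 2 may have the same size. For large $k$ this is impossible with $c$ independent of $k$. The next theorem records this limitation and two others. Its arguments are standard, and part (ii) is the paging lower bound of Fiat et al. [12].

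THEOREM 3.
*Let $h\le k$ and $n=k+1$. Suppose an on-line list algorithm $R$ satisfies $\mathrm E\,M_R(k)\le\alpha M_A+cL_A+O(1)$, with $\alpha,c\ge0$, for all sequences and all paging algorithms $A$ of size $h$.*

*(i) If $R$ is deterministic, then $\alpha\ge(k+1)/(k-h+1)$.*

*(ii) If $h=k$, then $c\ge H_k=1+1/2+\dots+1/k$.*

*(iii) If $h=k=1$ and $\alpha=1+\varepsilon$ with $\varepsilon>0$, then $c\ge1/(24\varepsilon)-\varepsilon/2$.*

PROOF.
For (i), always access the last item of $R$'s list. Then $R$ misses $m$ times. An algorithm that holds the $h$ most frequent items misses at most $m(k-h+1)/(k+1)$ times and never loads.

For the other parts, choose the accesses independently and uniformly, so that $R$ misses with probability $1/(k+1)$ each time. For (ii), divide the sequence greedily into maximal phases containing at most $k$ distinct items. The phase lengths are independent and identically distributed with mean $(k+1)H_k$. Algorithm $A$ can avoid all misses with one load per phase. Letting $m$ grow gives $c\ge H_k$.

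For (iii), divide the sequence into blocks of length $N$, and let $A$ hold the more frequent item of each block. The difference $D$ of the two frequencies has $\mathrm E D^2=N$ and $\mathrm E D^4\le3N^2$, so $\mathrm E|D|\ge\sqrt{N/3}$ by Hölder's inequality. Hence

$$
N/2\le(1+\varepsilon)\bigl(N/2-\sqrt{N/12}\bigr)+c .
$$

Taking $N=\lceil1/(12\varepsilon^2)\rceil$ gives the result. □

By part (i), for large $k$ a deterministic rule needs a factor of about $1/\varepsilon$ where (2) has $1+\varepsilon$, however heavily the competitor's loads are weighted.

## 3. FREE EXCHANGES

The traditional list rules move only the accessed item, whereas AF makes paid exchanges when it ages. Paid exchanges cannot always be removed without loss. Reingold and Westbrook [18] showed that an optimum algorithm may need them, and López-Ortiz, Renault, and Rosén [15] showed that forbidding them can cost a constant factor. We show that they can be removed on-line, at all sizes together, at the price of slightly more memory and a larger coefficient on loads.

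Let $B$ be any list algorithm and let $0<\delta\le1/10$. The following rule simulates $B$ and keeps a list of its own.

*Follow $B$ ($B^*$).* On an access to $x$, let $r$ be the position of $x$ in $B$'s list. Call an item *inferior* to $x$ if it is behind $x$ in $B$'s list. If more than $\lfloor\delta r\rfloor$ inferior items precede $x$ in the list of $B^*$, then with probability $\delta$ move $x$ to just in front of the $(\lfloor\delta r\rfloor+1)$st of them, counting from the front. Then let the simulated $B$ perform its exchanges.

This rule makes only free exchanges, and it is on-line if $B$ is.

THEOREM 4.
*Let $1\le k<n$ and $e=\lfloor\delta k\rfloor$. For any sequence, any initial lists, and any fixed run of $B$,*

$$
\mathrm E\,M_{B^*}(k)\le M_B(k-2e)+3\delta^{-3}L_B(k-e)+k/\delta
$$

*and* $\ \mathrm E\,L_{B^*}(k)\le\delta\,\mathrm E\,M_{B^*}(k)$.

PROOF.
The second inequality holds because $B^*$ loads at size $k$ only after a miss, and then at most once, with probability at most $\delta$.

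For the first, let $T$ be the set of the first $k-e$ items in $B$'s list. For $y\in T$, let $N(y)$ be the number of items outside $T$ that precede $y$ in the list of $B^*$. Put

$$
N_0=\lfloor\delta(k-2e)\rfloor,\qquad N_1=\lfloor\delta(k-e)\rfloor+1 .
$$

Then $N_1\le e+1$ and

$$
N_1-N_0\ge\max\{1,\delta e\}\ge\delta(e+1)/2\ge\delta^2k/2 .
$$

We use the potential

$$
\Psi=\sum_{y\in T}\left\langle\frac{N(y)-N_0}{N_1-N_0}\right\rangle_1,
$$

which lies between 0 and $k$.

No move by $B^*$ increases any term. If $x\in T$, moving $x$ forward increases no $N(y)$. If $x\notin T$, then $r>k-e$ and all items inferior to $x$ are outside $T$. Any $y\in T$ that $x$ passes is already preceded by $\lfloor\delta r\rfloor+1\ge N_1$ of them, so its term is already 1.

Call an access *bad* if $B^*$ misses at size $k$ although $r\le k-2e$. At a bad access, $x\in T$ and $N(x)\ge e+1\ge N_1$, so the term of $x$ is 1. Every item outside $T$ is inferior to $x$, and $N_1>N_0\ge\lfloor\delta r\rfloor$. Hence $x$ is moved with probability $\delta$. After the move $N(x)\le N_0$, and the term of $x$ is 0. Each bad access therefore lowers $\Psi$ by at least $\delta$ in expectation.

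An exchange by $B$ affects $\Psi$ only if it is a load at size $k-e$. Such a load introduces one new term and raises each other $N(y)$ by at most 1. It increases $\Psi$ by at most $1+k/(N_1-N_0)\le3\delta^{-2}$.

The expected number of bad accesses is thus at most $\bigl(k+3\delta^{-2}L_B(k-e)\bigr)/\delta$. Every other miss of $B^*$ at size $k$ is a miss of $B$ at size $k-2e$. □

Theorem 1 lets us make the loads of AF rare enough to absorb the coefficient $3\delta^{-3}$.

THEOREM 5.
*Theorem 2 holds for a rule that makes only free exchanges, with $c=O(\varepsilon^{-8}\log(1/\varepsilon))$.*

PROOF.
Let $\delta=\varepsilon/12$ and $d=\lceil2\delta^{-6}\rceil$, so that $\lambda\ge\delta^{-4}$. Let $B$ be AF and let $R=B^*$, both with this $\delta$. Put $e=\lfloor\delta k\rfloor$ and

$$
Z=(1+2\delta)M_A+2b(L_A+k).
$$

The size of $A$ is at most $k-\lfloor\varepsilon k\rfloor\le k-6e$. Hence Theorem 1 applies at sizes $k-2e$ and $k-e$, and gives

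$$
\mathrm E\,M_B(k-2e)\le Z/(1-2\delta),\qquad \mathrm E\,L_B(k-e)\le\delta^4Z .
$$

Also $k/\delta\le\delta Z$, since $b\ge\delta^{-2}$. By Theorem 4,

$$
\mathrm E\,[M_R(k)+L_R(k)]\le(1+\delta)\left(\frac1{1-2\delta}+4\delta\right)Z .
$$

As $\delta\le1/24$, the coefficient of $M_A$ on the right is at most $(1+\delta)(1+6.2\delta)(1+2\delta)\le1+12\delta$. The coefficient of $L_A+k$ is $O(b)$. □

## 4. GENERALIZED ACCESS COST

We now turn to the general cost model of [21]. Let $f$ be a nonnegative, nondecreasing function on the positive integers. An access at position $i$ costs $f(i)$, and an exchange between positions $i$ and $i+1$ costs $\Delta f(i)=f(i+1)-f(i)$. Ordinary list search has $f(i)=i$. Paging has a single step, and a memory hierarchy has several. We call $f$ *concave* if $\Delta f$ is nonincreasing; this is the class called convex in [21].

For a list algorithm $B$, let $C_B^f$ be the cost of its accesses and $Y_B^f$ the cost of all its exchanges, free or paid. Then

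$$
C_B^f=mf(1)+\sum_{k=1}^{n-1}\Delta f(k)M_B(k),\qquad Y_B^f=\sum_{k=1}^{n-1}\Delta f(k)L_B(k). \tag{3}
$$

A bound that holds at every size therefore gives a bound for every $f$. The difference in memory size becomes a slight stretching of the competitor's positions, expressed by the function

$$
g(i)=f\left(1+\left\lfloor\frac{i-1}{1-\varepsilon}\right\rfloor\right).
$$

THEOREM 6.
*Let $R$ and $c$ be as in Theorem 2 or Theorem 5. For every nonnegative nondecreasing $f$, every access sequence, and every off-line list algorithm $A$,*

$$
\mathrm E\,[C_R^f+Y_R^f]\le(1+\varepsilon)\,C_A^g+c\,Y_A^g+c\,nf(n).
$$

*If $f$ is concave, then*

$$
\mathrm E\,[C_R^f+Y_R^f]\le\frac{1+\varepsilon}{1-\varepsilon}\,C_A^f+2c\,Y_A^f+c\,nf(n).
$$

*If $f(i)=i^\beta$ with $\beta\ge1$, then*

$$
\mathrm E\,[C_R^f+Y_R^f]\le\frac{1+\varepsilon}{(1-\varepsilon)^\beta}\,C_A^f+2^{\beta+1}c\,Y_A^f+c\,nf(n).
$$

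PROOF.
Let $h(k)=\lceil(1-\varepsilon)k\rceil$. We have $h(k)=i$ exactly when

$$
\frac{i-1}{1-\varepsilon}<k\le\frac{i}{1-\varepsilon}.
$$

Hence $g(1)=f(1)$ and

$$
\Delta g(i)=\sum_{k:\,h(k)=i}\Delta f(k). \tag{4}
$$

Apply (2) at size $k$ to the paging algorithm formed by the first $h(k)$ positions of $A$. Multiply by $\Delta f(k)$, sum over $k<n$, and add $mf(1)$. By (3), (4), and the inequality $\sum_{k<n}k\,\Delta f(k)\le nf(n)$, this gives the first bound.

Since $\varepsilon\le1/2$, the sum in (4) has at most two terms, each with $i\le k\le2i$. If $f$ is concave, it follows that $\Delta g(i)\le2\Delta f(i)$. Concavity also gives $g(i)-f(1)\le(f(i)-f(1))/(1-\varepsilon)$, and hence $g(i)\le f(i)/(1-\varepsilon)$. This proves the second bound.

If $f(i)=i^\beta$, then $g(i)\le(1-\varepsilon)^{-\beta}f(i)$. Since $\Delta f$ is nondecreasing,

$$
\Delta g(i)\le2\Delta f(2i)\le2\bigl(f(2i+2)-f(2i)\bigr)=2^{\beta+1}\Delta f(i).
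$$

This proves the third bound. □

For concave $f$, Theorem 6 joins the average-case and amortized theories in one rule that does not depend on $f$. Three choices of $A$ show how.

- If $A$ is the best fixed list, the factor of two in Bentley and McGeoch's bound becomes $1+O(\varepsilon)$, apart from the start-up term.
- Suppose the accesses are independent, with a distribution that changes at arbitrary times. Let $A$ keep the items in order of their current probabilities. Then $R$ is within $1+O(\varepsilon)$ of its expected access cost, plus $O(c\,nf(n))$ at the start and for each change.
- If $A$ is the off-line optimum in the model of [21], its free exchanges contribute at most $C_A^f$ to $Y_A^f$. Thus $R$ is within a factor $O(c)$ of optimum on every sequence, again apart from the start-up term.

## 5. REMARKS

Move-to-front loses a constant factor on its competitor's searching. Our results show that, with randomization and slightly more memory, all but a fraction $\varepsilon$ of that loss can be charged to the competitor's rearrangements instead. This requires no knowledge of the memory size or of the access cost.

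The results do not improve the usual competitive ratio for lists, since $c$ is large. Like frequency count, our rules store information with each item, and we have not charged for maintaining it. We have not treated insertions and deletions. The paging bounds depend on being allowed to access an item without loading it.

Two questions remain. The first is the true growth of $c$, which lies between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-4}\log(1/\varepsilon))$ when paid exchanges are allowed. The second is whether one rule can satisfy (2) at every $k$ against a competitor of the same size, with a coefficient on loads that is $O(\log k)$ for each fixed $\varepsilon$. By Theorem 3, no smaller order in $k$ is possible.
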